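# On moment-density estimation in biased models with an unknown weight function

Claude

*Autonomous unpublished manuscript*

**Abstract:** A density $f$ is to be estimated from a sample that is biased by an unknown weight function $w$. The population is finite and repeated draws of a unit can be recognized. We determine the minimax rate, with no logarithmic gap, for all sampling fractions and any number of sampling occasions. The result covers all Hölder classes for $f$ and $w$ in dimension at most four, and weights of smoothness at most one in every dimension. The rate passes through a sequence of regimes, indexed by the highest moment of $w$ worth estimating, and its form depends on the parity of that index. When a fixed fraction is sampled with replacement, not knowing $w$ costs nothing in rate, however small its Hölder exponent.

## 1. Introduction and preliminaries

A quantity that cannot be sampled directly can often be recovered from moments that can. Mnatsakanov and Ruymgaart [10] applied this principle to the biased model

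$$g(y)=\frac{w(y)f(y)}{W},\qquad W=\int w(x)f(x)\,dx. \tag{1.1}$$

Their formulation allows $w$ and $W$ to be unknown. Their rate $n^{-4/5}$ for the mean squared error (MSE) of a density estimator, like that of Jones [5], is obtained for the known weight $w(y)=y$. Here we determine how well $f$ can be estimated when only bounds and a degree of smoothness are known for $w$.

Independent observations from $g$ do not identify $f$ in that case. Lloyd and Jones [9] showed that $f$ can be estimated if a finite population is sampled twice and the overlap is recorded. We use their design with any number $J\in\{2,3,\dots,\infty\}$ of sampling occasions.

Let the population be a Poisson process $\{X_i\}$ on $I=[0,1]^d$ with intensity $N\rho$, so that its density is $f=\rho/\int\rho$. Independently of the others, unit $i$ is drawn $K_i$ times, where

$$K_i\sim\text{Binomial}\{J,\;p\,w(X_i)/J\}\quad(J<\infty),\qquad K_i\sim\text{Poisson}\{p\,w(X_i)\}\quad(J=\infty). \tag{1.2}$$

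The case $J=\infty$ is sampling with replacement. We observe the pairs $(X_i,K_i)$ with $K_i\ge1$. Counted with multiplicity, the draws have intensity proportional to $g$, and their expected number is of order $n=Np$. The population size $N$ and the sampling fraction $p$ are only nominal. Since $\rho$ and $w$ are not normalized, both $W$ and the expected size of the population are unknown.

Write $(K)_j=K(K-1)\cdots(K-j+1)$. Then $E\{(K_i)_j\mid X_i\}=e_j\{pw(X_i)\}^j$, where $e_j=(J)_j/J^j$, or $e_j=1$ if $J=\infty$. With $n_j=Np^j$, the empirical moments

$$\hat\mu_j=\frac1{e_jn_j}\sum_i (K_i)_j\,\delta_{X_i}\quad\text{are unbiased for}\quad \mu_j=\rho\,w^j,\qquad 1\le j\le J. \tag{1.3}$$

Throughout, a function is identified with the measure of which it is the density. We thus face a moment problem in which the target is the missing moment $\mu_0=\rho$.

Let $\rho$ and $w$ have smoothness $\alpha$ and $\beta$. Put $k'=2\lfloor k/2\rfloor$ and

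$$A_k=n_k^{-1/(2+d/\alpha)},\qquad B_k=\big(N^{k/k'}n_k\big)^{-1/\{2+d/\alpha+d/(k'\beta)\}}. \tag{1.4}$$

Our main result is that for $\beta\le\alpha$, provided $\beta\le1$ or $d\le4$, the minimax MSE is of exact order $r^2$, where

$$r=\min_{2\le k\le J}\ \max(A_k,B_k). \tag{1.5}$$

The simpler case $\beta>\alpha$ is solved as well. One consequence is that, for fixed $p$, the rate available with a known weight is attainable if and only if $J\beta\ge\alpha d/(2\alpha+d)$.

Lloyd and Jones [9] gave the asymptotic bias and variance of a kernel estimator for $J=2$. Later nonparametric work has concentrated on the population size; see Huggins and Hwang [4] and Das, Kennedy and Jewell [2]. The latter derive the efficiency bound for two independent lists and leave the use of further independent lists open. For $k=2$ our estimating equation is a local form of that of Chao [1]. Eden *et al.* [3] used alternating sums of $k$-fold collision counts to reduce a bounded unknown bias in estimating a sum, without any smoothness structure.

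The exponent in $B_2$ is known from the estimation of variance functions (Shen *et al.* [12], whose pairwise differences we generalize) and of treatment effects (Kennedy *et al.* [6], Liu and Neykov [8]). Our lower bound builds on moment matching, as in Lepski, Nemirovski and Spokoiny [7], and on cellwise Hellinger bounds for mixtures, as in Robins *et al.* [11]. We are not aware of an earlier minimax rate for $f$ in this model, or of an earlier occurrence of the rates $B_k$ with $k\ge3$.

The estimator is constructed in Section 2, and its bias and MSE are bounded in Section 3. The matching lower bound is proved in Section 4. Section 5 treats smoother weights, and Section 6 applies the results to the choice of design.

## 2. Construction of the estimator and assumptions

Let $\|\cdot\|_\gamma$ be the usual Hölder norm of order $\gamma$. For $\gamma\le1$ it is $\sup|u|+\sup|u(x)-u(y)|/|x-y|^\gamma$. Fix $L>1$ and let $\mathcal F$ be the class of pairs $(\rho,w)$ on $I$ with

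$$L^{-1}\le\rho,\,w\le L,\qquad \|\rho\|_\alpha\le L,\qquad\|w\|_\beta\le L. \tag{2.1}$$

We always assume

$$0<p\le 1/L,\qquad n_2=n^2/N\ge1. \tag{2.2}$$

Until Section 5 we also assume

$$0<\beta\le\min(\alpha,1). \tag{2.3}$$

The constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $\alpha,\beta,d,L,J$. They do not depend on $N,p,\rho,w$.

It is useful to write (1.5) as a balance of two errors. For $0<\tau\le1$ let

$$V_k(\tau)=(n_k\tau)^{-1/(2+d/\alpha)},\qquad U_k(\tau)=N^{-k\beta/d}\,\tau^{k'\beta/d}.$$

For every $\tau$, the number $B_k$ is a weighted geometric mean of these:

$$B_k^{\,2+d/\alpha+d/(k'\beta)}=V_k(\tau)^{2+d/\alpha}\;U_k(\tau)^{d/(k'\beta)}. \tag{2.4}$$

Since $V_k$ decreases to $V_k(1)=A_k$ and $U_k$ increases, it follows that

$$\max(A_k,B_k)=\min_{0<\tau\le1}\max\{V_k(\tau),U_k(\tau)\}. \tag{2.5}$$

Put $M=\max\{2,\lceil d/(2\beta)\rceil\}$. For $k\ge M$ we have $U_k(1)\le N^{-1/2}\le A_k$, and so $B_k\le A_k$. As $A_k$ increases with $k$, the minimum in (1.5) is attained at some $k\le M$. Also $N^{-\alpha/(2\alpha+d)}\le A_2\le r\le1$.

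Fix such a $k$, and a $\tau$ attaining (2.5). Choose dyadic numbers $\ell\le\ell_0\le h\le1$ with

$$h\asymp r^{1/\alpha},\qquad \ell_0\asymp N^{-1/d},\qquad \ell\asymp\tau^{1/d}\ell_0 .$$

Let $S$ and $S_0$ replace a measure by its average density on each dyadic cube of side $\ell$ and $\ell_0$, respectively. Let $P_h$ be the orthogonal projection onto the functions that are polynomials of degree at most $\max(\alpha,\beta)$ on each dyadic cube of side $h$. Its kernel $P_h(x,y)$ vanishes unless $x$ and $y$ lie in the same cube. Within a cube,

$$|P_h(x,y)|\le Ch^{-d},\qquad|\nabla_yP_h(x,y)|\le Ch^{-d-1}. \tag{2.6}$$

By Taylor's formula, $|P_h\rho-\rho|\le Ch^\alpha$.

For a trial function $t$, set $\mu_0=t$ and define

$$D_j(t)=\sum_{i=0}^{k'}(-1)^i\binom{k'}{i}\,\mu_{i+j}\;S\mu_{k'-i},\qquad
\Psi(t)=\begin{cases}D_0(t),&k\text{ even},\\ D_0(t)\,S_0\mu_1-D_1(t)\,S_0t,&k\text{ odd}.\end{cases} \tag{2.7}$$

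Only moments of order at most $k$ occur in $\Psi$. We estimate $\rho$ by Newton steps for an empirical version of the equation $\Psi(t)=0$.

Assign the observed units at random to a fixed number of groups. The groups are independent, and after rescaling each yields its own unbiased version of (1.3). Since $(K)_j^2$ is a linear combination of $(K)_j,\dots,(K)_{2j}$, each version satisfies

$$\operatorname{Var}\int\varphi\,d\hat\mu_j\le\frac C{n_j}\int\varphi^2,\qquad 1\le j\le k. \tag{2.8}$$

Its restrictions to disjoint sets are independent. Let $\hat\Psi(t)$ be the signed measure obtained from (2.7) by inserting empirical moments from three different groups: one under $S$, one under $S_0$, and one for the remaining factor. Then $E\hat\Psi(t)=\Psi(t)$.

Let $\delta=n_2^{-\theta}$, with $\theta>0$ a small constant. From the first group form histograms $\tilde\mu_1,\tilde\mu_2$ of $\hat\mu_1,\hat\mu_2$ on dyadic cubes of side $\asymp\delta^{2/\min(\alpha,\beta,1)}$. The pilot estimators are $\tilde w=\tilde\mu_2/\tilde\mu_1$ and $\tilde\rho=\tilde\mu_1^2/\tilde\mu_2$. Both are truncated to $[L^{-1},L]$ and set to 1 where undefined. Put

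$$\tilde m=2\tilde\rho\,\tilde w^k\quad(k\text{ even}),\qquad\tilde m=\tilde\rho^{\,2}\tilde w^k\quad(k\text{ odd}).$$

Let $\Pi$ denote pointwise truncation to $[\tilde\rho-\delta,\tilde\rho+\delta]\cap[L^{-1},L]$. Starting from $t_0=\tilde\rho$, and using three new groups at each step, define

$$t_{i+1}=\Pi\,P_h\Big\{t_i-\frac{\hat\Psi(t_i)}{\tilde m}\Big\},\qquad\hat\rho=t_{\lceil1/\theta\rceil},\qquad\hat f=\frac{\hat\rho}{\int\hat\rho}. \tag{2.9}$$

## 3. The bias and MSE of $\hat f$

**Theorem 3.1.** *Assume* (2.2) *and* (2.3), *and let $\theta$ be small enough. Then*

$$\sup_{(\rho,w)\in\mathcal F}\ \sup_{x\in I}\ E\{\hat f(x)-f(x)\}^2\le Cr^2. \tag{3.1}$$

*Proof.* Since $\hat f$ is bounded and $r\ge A_2$, we may assume that $n_2$ is large. Both $\ell_0/h$ and $\ell_0^\beta$ are bounded by constant multiples of negative powers of $N$, and $N\ge n_2$. So for small $\theta$,

$$\ell_0/h+\ell_0^\beta\le\delta. \tag{3.2}$$

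*The pilot.* The two histograms have bias $O(\delta^2)$. Let $v$ be the volume of their cubes. By (2.8) and Chebyshev's inequality, the probability that either deviates somewhere from its mean by more than $\delta^2$ is at most $C/(n_2v^2\delta^4)$. Here $v^2\delta^4$ is of the order of a fixed power of $\delta$. Hence for small $\theta$ the event

$$\mathcal E=\{\sup|\tilde\rho-\rho|\le\delta,\ \sup|\tilde w-w|\le\delta\}$$

satisfies

$$P(\mathcal E^c)\le Cn_2^{-2\gamma/(2\gamma+d)},\qquad\gamma=\max(\alpha,\beta). \tag{3.3}$$

This step does not use (2.3). In the present case the bound is $CA_2^2\le Cr^2$. We may therefore condition on a pilot in $\mathcal E$. Then $\Pi$ does not increase the distance to $\rho$ at any point, and $|t_i-\rho|\le2\delta$ for all $i$.

*The bias.* Fix $t$ and put $s=t-\rho$, where $|s|\le2\delta$. By the binomial theorem,

$$D_j(\rho)(x)=\rho(x)w(x)^j\operatorname*{ave}_y\ \rho(y)\{w(y)-w(x)\}^{k'},$$

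the average being over the cube of side $\ell$ containing $x$. For odd $k$ this gives

$$\Psi(\rho)(x)=D_0(\rho)(x)\operatorname*{ave}_z\ \rho(z)\{w(z)-w(x)\},$$

with $z$ ranging over the cube of side $\ell_0$ containing $x$. For either parity,

$$|\Psi(\rho)|\le C\ell^{k'\beta}\ell_0^{(k-k')\beta}\le CU_k(\tau)\le Cr. \tag{3.4}$$

Since $k'$ is even,

$$D_0(t)-D_0(\rho)=s\,S\mu_{k'}+\mu_{k'}\,Ss,\qquad D_1(t)-D_1(\rho)=\mu_{k'+1}\,Ss.$$

By (3.2), the operators $S$ and $S_0$ change $\rho,\mu_1,\dots,\mu_k$ by $O(\delta)$. Also $S_0t=\rho+O(\delta)$ and $D_1(\rho)=O(\delta)$. Write $s^*=|s|+|Ss|+|S_0s|$. For even $k$ we obtain

$$\Psi(t)-\Psi(\rho)=\mu_k(s+Ss)+O(\delta s^*).$$

For odd $k$ the terms in $Ss$ cancel to first order, because $\mu_{k-1}\mu_1=\rho\mu_k$:

$$\Psi(t)-\Psi(\rho)=(s\,S\mu_{k-1}+\mu_{k-1}Ss)\,S_0\mu_1-\mu_k\,Ss\,S_0t-D_1(\rho)\,S_0s=\rho\mu_k\,s+O(\delta s^*).$$

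Together with (3.4), this yields

$$t-\Psi(t)/\tilde m=\rho+\tfrac12(s-Ss)\,1\{k\text{ even}\}+O(r+\delta s^*).$$

As $S$ is self-adjoint, (2.6) bounds $|P_h(s-Ss)(x)|$ by $C\ell/h$ times the average of $|s|$ on the cube of side $h$ containing $x$. With the average taken over that cube, we conclude that

$$\big|P_h\{t-\Psi(t)/\tilde m\}(x)-\rho(x)\big|\le Cr+C\delta\operatorname{ave}s^*. \tag{3.5}$$

*The variance.* Let $\varphi=P_h(x,\cdot)/\tilde m$. The integral $\int\varphi\,d\hat\Psi(t)$ is a fixed linear combination of terms

$$Z=\sum_QY_Q\,\frac{\hat\mu^{(3)}_l(Q)}{|Q|},\qquad Y_Q=\sum_{B\subset Q}\frac{\hat\mu_j^{(2)}(B)}{|B|}\int_B\varphi\,d\hat\mu_i^{(1)},\qquad i+j+l=k.$$

Here $Q$ and $B$ are dyadic cubes of sides $\ell_0$ and $\ell$, the superscripts label the groups, and $\hat\mu_0=t$. For even $k$ we take $l=0$ and omit the last factor of $Z$.

By (2.8), $E\hat\mu_j(B)^2\le C|B|/n_j$, and likewise for $Q$. This also holds for $j=0$, with $n_0=N$. Thus $Y_Q$ is a sum of $O(1/\tau)$ independent terms, each with mean $O(h^{-d}|B|)$ and second moment $O\{h^{-2d}/(n_in_j)\}$. Hence

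$$EY_Q^2\le Ch^{-2d}\Big(\frac1{N^2}+\frac1{\tau n_in_j}\Big)\le\frac{Ch^{-2d}}{\tau n_in_j}.$$

The summands of $Z$ are independent, and only $O(Nh^d)$ of them are nonzero. Since $n_in_jn_l=N^2n_k$,

$$\operatorname{Var}Z\le CNh^d\cdot\frac{h^{-2d}}{\tau n_in_j}\cdot\frac N{n_l}=\frac C{\tau n_kh^d}=\frac{C\,V_k(\tau)^{2+d/\alpha}}{h^d}\le Cr^2. \tag{3.6}$$

*The MSE.* Put $\|u\|_*=\sup_x\{Eu(x)^2\}^{1/2}$. Apply (3.5) and (3.6) conditionally on $t_i$ and use Minkowski's inequality. This gives

$$\|t_{i+1}-\rho\|_*\le C\delta\,\|t_i-\rho\|_*+Cr.$$

After $\lceil1/\theta\rceil$ steps, $\|\hat\rho-\rho\|_*\le C/n_2+Cr\le Cr$. Finally, $|\hat f-f|\le C|\hat\rho-\rho|+C\int|\hat\rho-\rho|$, which proves (3.1). □

## 4. The minimax optimality of $\hat f$

**Theorem 4.1.** *Assume* (2.2) *and* (2.3), *and let $x_0$ be an interior point of $I$. Then*

$$\inf_{\check f}\sup_{\mathcal F}E\{\check f(x_0)-f(x_0)\}^2\ \asymp\ \inf_{\check f}\sup_{\mathcal F}E\int_I(\check f-f)^2\ \asymp\ r^2, \tag{4.1}$$

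*where the infima are over all estimators. The lower bounds hold even if $\int\rho=1$ is known.*

Constants in the pointwise bound may depend on $x_0$.

The idea of the proof is as follows. Since $\mu_j=\rho^{1-j}\mu_1^j$, an increase of $\log\rho$ by $\psi$ can be hidden by making $\mu_1$ random and increasing $\log E\mu_1^j$ by $(j-1)\psi$. Randomness in $\mu_1$ also creates dependence between distinct units, and this dependence must be made too weak to detect.

We need three lemmas. The first reduces the comparison of two mixtures to a comparison of moments. Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and write $|\mathbf s|=s_1+\dots+s_m$.

**Lemma 4.1.** *Let $Q$ be a cube with $N|Q|\le C_1$. For $\omega=0,1$ let $(\rho^\omega,w^\omega)$ be random functions on $Q$ with values in $[L^{-1},L]$, and let $P^\omega$ be the resulting mixture law of the data in $Q$. Put*

$$R^\omega_{\mathbf s}(x_1,\dots,x_m)=E\prod_{i=1}^m\rho^\omega(x_i)\,w^\omega(x_i)^{s_i}.$$

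*Suppose that for all $m\ge1$ and all integers $1\le s_i\le J$,*

$$p^{|\mathbf s|}N^m\int_{Q^m}(R^1_{\mathbf s}-R^0_{\mathbf s})^2\le C_1^{|\mathbf s|}\Delta^2. \tag{4.2}$$

*Then $H(P^0,P^1)\le C\Delta$, where $C$ depends only on $C_1$ and $L$.*

*Proof.* Given $(\rho,w)$, the data form a Poisson process of pairs $(x,j)$, $j\ge1$. By inclusion and exclusion its intensity is

$$\Lambda(x,j)=N\rho(x)P(K=j\mid x)=N\sum_{s=j}^J\frac{(-1)^{s-j}e_sp^s}{j!\,(s-j)!}\,\rho(x)w(x)^s.$$

We have $pw\le1$ and $e_j\ge j!/j^j\ge e^{-j}$. So (1.2) gives $\Lambda\ge\Lambda_*(j)=N(cp)^j/j!$ for some $c\in(0,1)$ depending only on $L$. Let $\sigma$ be the measure with density $\Lambda_*$, and put $u=\Lambda/\Lambda_*\ge1$. Both the mass of $\sigma$ and $\int u\,d\sigma$ are bounded.

Write $u(x,j)=\sum_s\rho(x)w(x)^sb_s(j)$. Then

$$\sum_jb_s(j)^2\Lambda_*(j)\le N\sum_{j\le s}\frac{p^{2s-j}c^{-j}}{j!\,(s-j)!}\le\frac{N(2p/c)^s}{s!}.$$

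Let $E^\omega$ be expectation over $(\rho^\omega,w^\omega)$. By (4.2) and the triangle inequality in $L^2(\sigma^m)$,

$$\|E^1u^{\otimes m}-E^0u^{\otimes m}\|\le\Delta\Big\{\sum_{s\ge1}\frac{(2C_1/c)^{s/2}}{\sqrt{s!}}\Big\}^m=C^m\Delta. \tag{4.3}$$

On configurations of $m\ge0$ points, $P^\omega$ has density

$$a_m^\omega=E^\omega\Big\{u^{\otimes m}\exp\Big(-\int u\,d\sigma\Big)\Big\}$$

with respect to $\sigma^m/m!$. These densities are bounded below by a positive constant independent of $m$. Expand the exponential, and apply the Cauchy–Schwarz inequality and (4.3) to each term. This gives

$$\|a_m^1-a_m^0\|\le\sum_{q\ge0}\frac{C^{m+q}\Delta}{q!}\le C^{m+1}\Delta.$$

Therefore $H^2\le C\sum_m\|a^1_m-a^0_m\|^2/m!\le C\Delta^2$. □

Let $Q_0=(-2,2)^d$. For a function $F$ on $Q_0^l$, let $[F]$ be the infimum of $\sum_j|a_j|$ over all representations

$$F(z_1,\dots,z_l)=\sum_{j=1}^\infty a_j\,u_{j1}(z_1)\cdots u_{jl}(z_l),\qquad\|u_{ji}\|_\beta\le1.$$

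The next lemma constructs a function that equals one when its $l$ arguments belong to a single unit and is small otherwise. The parity of $l$ enters here.

**Lemma 4.2.** *For $2\le l\le M$ and $0<\eta\le1$ there is a symmetric function $F$ on $Q_0^l$ such that:*

(i) $F(z,\dots,z)=1$;

(ii) $[F]\le C\eta^{-l'\beta}$, *where* $l'=2\lfloor l/2\rfloor$;

(iii) *if the arguments of $F$ are filled with $m\ge2$ variables $z_1,\dots,z_m$, each used at least once, then $\int_{Q_0^m}F^2\le C\eta^d$.*

*Proof.* Let $\kappa:\mathbb R^d\to[0,1]$ be smooth and even, with $\kappa(y)=1$ for $|y|\le1/2$ and $\kappa(y)=0$ for $|y|\ge1$. Let $q$ be the polynomial of degree $l'/2$ with $q(0)=1$ and with roots $s(l-s)$, $1\le s\le l'/2$. Put $\eta_t=2^{3t/4}\eta$ and

$$G_t=q\Big(\sum_{i<j}\Big\{1-\kappa\Big(\frac{z_i-z_j}{\eta_t}\Big)\Big\}\Big),\qquad\Theta_t=\prod_{i<j}\kappa\{2^t(z_i-z_j)\}.$$

Let $T\ge0$ be the smallest integer with $\eta_T>2^{-T-2}$. Then $2^{-2T}\le4\eta$. Define

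$$F=\Theta_0G_0-\sum_{0\le t<T}(\Theta_t-\Theta_{t+1})G_t=\Theta_TG_0+\sum_{0\le t<T}(\Theta_t-\Theta_{t+1})(G_0-G_t). \tag{4.4}$$

Symmetry and (i) are clear.

For (ii), let $0<\varepsilon\le1$. On $[-4,4]^d$ the function $\kappa(y/\varepsilon)$ equals its $2\pi$-periodization. Its Fourier series $\sum_{\xi\in\mathbb Z^d}a_\xi\cos(\xi\cdot y)$ has $a_\xi=(2\pi)^{-d}\varepsilon^d\hat\kappa(\varepsilon\xi)$, so

$$\sum_\xi|a_\xi|(1+\varepsilon|\xi|)^2\le C.$$

Consider a product of a bounded number of factors $\kappa\{(z_i-z_j)/\varepsilon\}$, possibly with different scales $\varepsilon$. Expand each factor in its series and separate the variables. A product of sines and cosines of $z_i$ with frequencies $\xi$ has Hölder norm at most $C(1+\sum|\xi|)^\beta$. Hence the whole product satisfies $[\,\cdot\,]\le C\prod_i\varepsilon_i^{-\beta}$, where $\varepsilon_i$ is the smallest scale among the factors containing $z_i$.

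Each monomial in the expansion of $G_t$ involves at most $l'$ variables, and $\eta_t\le2^{-t-2}$ for $t<T$. The first form of (4.4) therefore gives

$$[F]\le C\sum_{t\ge0}\eta_t^{-l'\beta}\,2^{t(l-l')\beta}\le C\eta^{-l'\beta},$$

because $l-l'\le1<3l'/4$.

For (iii), note that $G_t$ and $\Theta_t$ are uniformly bounded. Suppose first that $m=2$. By the choice of roots, $G_t=0$ when $|z_1-z_2|\ge\eta_t$. Also $\Theta_t=\Theta_{t+1}$ when $|z_1-z_2|\le2^{-t-2}$. So the sum in the first form of (4.4) vanishes, and $F=\Theta_0G_0$ is supported on $|z_1-z_2|\le\eta$.

For $m\ge3$ use the second form. Its $t$-th summand vanishes unless all $m$ points are within $2^{-t}$ of each other and two of them are within $\eta_t$. This set has measure at most $C2^{-td}\eta_t^d=C2^{-td/4}\eta^d$. The support of $\Theta_TG_0$ has measure at most $C2^{-2Td}\le C\eta^d$. Summing the $L^2$ norms proves (iii). □

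Fix a smooth $\chi\ge0$ supported in $(-1,1)^d$ whose integer translates sum to one. Fix also a smooth $\chi_1$ with values in $[0,1]$ and compact support in $Q_0$, equal to one on $[-1,1]^d$. The third lemma produces random functions with prescribed ratios of moments.

**Lemma 4.3.** *There are constants $\xi_0>0$ and $Z_0$, depending only on $M,\beta,d$, with the following property. Let $1\le k\le M$, $0<\lambda\le1/2$ and $0<\xi\le\xi_0$. For $2\le l\le k$ let $T_l$ be a symmetric function on $Q_0^l$ with $[T_l]\le\xi\lambda^l$, and put $T_l^*=T_l\cdot\chi_1^{\otimes l}$.*

*Then there are random functions $\Gamma^0,\Gamma^1$, each a product of at most $Z_0$ factors $1+v$ with $\|v\|_\beta\le\lambda$ and $\operatorname{supp}v\subset\operatorname{supp}\chi_1$, such that for all $q\ge1$ and $y_1,\dots,y_q\in Q_0$,*

$$\bigg|\log\frac{E\prod_i\Gamma^1(y_i)}{E\prod_i\Gamma^0(y_i)}-\sum_{\substack{A\subset\{1,\dots,q\}\\2\le|A|\le k}}T^*_{|A|}(y_A)\bigg|\le C^q\,\xi\,\lambda^M. \tag{4.5}$$

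*Proof.* By solving a Vandermonde system, choose a finitely supported signed measure $\pi$ on $[-1/M,1/M]$ with $\int t^j\,d\pi=1\{j=1\}$ for $0\le j\le M$.

Given $u_1,\dots,u_l$ of norm at most one, consider the image of $\pi^{\otimes l}$ under the map $(t_i)\mapsto v=\lambda\sum t_iu_i$. Under this measure, the integral of $v^{\otimes l}$ is $l!\,\lambda^l$ times the symmetrization of $u_1\otimes\cdots\otimes u_l$. The integral of $v^{\otimes j}$ is zero for every other $0\le j\le M$.

Apply this to each term in representations of $T_2^*,\dots,T_k^*$, and add. We obtain a countably supported signed measure $\nu$ on the admissible functions $v$. It has total mass zero and total variation at most $C\xi$, and

$$\int v^{\otimes l}d\nu=T_l^*\quad(2\le l\le k),\qquad\int v^{\otimes l}d\nu=0\quad(l=1\text{ or }k<l\le M).$$

If $\xi_0$ is small, adding the same atom at $v=0$ to the positive and negative parts of $\nu$ gives probability measures with $\nu=\nu^1-\nu^0$.

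By Carathéodory's theorem there is a bounded nonnegative integer-valued variable $Z\le Z_0$ with the same first $M$ moments as a Poisson(1) variable. Let

$$\Gamma^\omega=\prod_{j\le Z}(1+v_j),$$

where the $v_j$ have law $\nu^\omega$ and are independent of each other and of $Z$. Then $E\prod_i\Gamma^\omega(y_i)=\Phi(\zeta_\omega)$, where

$$\Phi(\zeta)=E(1+\zeta)^Z,\qquad\zeta_\omega=\int\prod_i\{1+v(y_i)\}\,d\nu^\omega-1.$$

The polynomial $\Phi$ agrees with $e^\zeta$ through order $M$, so $\Phi'-\Phi$ is divisible by $\zeta^M$. Between $\zeta_0$ and $\zeta_1$ we have $|\zeta|\le2^q\lambda$ and $1+\zeta\ge2^{-q}$. Hence $|(\log\Phi)'-1|\le C^q\lambda^M$ there.

Since $|\zeta_1-\zeta_0|\le C^q\xi$, the logarithm in (4.5) equals $\zeta_1-\zeta_0+O(C^q\xi\lambda^M)$. Now expand the product in $\zeta_1-\zeta_0$. The terms of degree at most $M$ give the sum in (4.5), and the others contribute $O(C^q\xi\lambda^M)$. □

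*Proof of Theorem 4.1.* The upper bounds follow from Theorem 3.1. We prove the lower bounds in four steps.

*Step 1: the orders to be matched.* Now let $k\ge1$ be the largest integer with $k\le J$ such that $A_l<r$ for all $2\le l\le k$. Since $B_M\le A_M$, we have $k\le M$.

For $2\le l\le k$, define $\tau_l\in(0,1)$ by $V_l(\tau_l)=r$. By (1.5), $B_l\ge r$, so (2.4) gives $U_l(\tau_l)\ge r$. If $k<J$ then $A_{k+1}\ge r$. In summary,

$$r\le U_l(\tau_l),\quad r^{2+d/\alpha}\,n_l\tau_l=1\quad(2\le l\le k),\qquad r^{2+d/\alpha}\,n_{k+1}\le1\quad\text{if }k<J. \tag{4.6}$$

*Step 2: the two hypotheses.* Choose $h_0\le1$ so that the cube of side $h_0$ centred at $x_0$ lies in $I$. For small constants $c_1$ and $c_2$, chosen in this order, put

$$h=h_0r^{1/\alpha},\qquad\ell_0=\frac{h_0N^{-1/d}}{20}\le\frac h{20},\qquad\lambda=c_1\ell_0^\beta,\qquad\epsilon=c_2r.$$

Then $\lambda^M\le N^{-1/2}$. The constants $C$ below do not depend on $c_2$.

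Let $\Omega$ be the cube of side $h$ centred at $x_0$. Let $\phi$ be smooth and supported in $[-1/4,1/4]^d$, with $\phi(0)=1$ and $\int\phi=0$. Put

$$\rho^0=1,\qquad\rho^1(x)=1+\epsilon\,\phi\{(x-x_0)/h\}.$$

Call a cube $Q=\ell_0(\mathbf j+Q_0)$, $\mathbf j\in\mathbb Z^d$, a cell if it meets the support of $\rho^1-1$. There are $O(Nh^d)$ cells, all inside $\Omega$. The functions $\psi_Q(x)=\chi(x/\ell_0-\mathbf j)\log\rho^1(x)$ sum to $\log\rho^1$.

Identify a cell with $Q_0$ through the coordinate $z=x/\ell_0-\mathbf j$. In this coordinate $\|\psi_Q\|_\beta\le C\epsilon$. Take $F_l$ from Lemma 4.2 with $\eta=\tau_l^{1/d}$, and set

$$T_l(z_1,\dots,z_l)=\frac{(-1)^l}{l}\sum_{i=1}^l\psi_Q(z_i)\,F_l(z_1,\dots,z_l),\qquad2\le l\le k.$$

By (4.6),

$$[T_l]\le C\epsilon\,\tau_l^{-l'\beta/d}\le Cc_2N^{-l\beta/d}\le Cc_2\lambda^l.$$

For small $c_2$, Lemma 4.3 applies with $\xi=Cc_2$. It provides random functions $\Gamma_Q^0,\Gamma_Q^1$. We extend them by one outside $Q$ and take them independent for different cells. For any choice of indices $\omega_Q\in\{0,1\}$, define

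$$\rho=\exp\Big(\sum_Q\omega_Q\psi_Q\Big),\qquad w=\rho^{-1}\prod_Q\Gamma_Q^{\omega_Q}. \tag{4.7}$$

Hypothesis $\omega$ is the case in which all $\omega_Q$ equal $\omega$. Under it, $f=\rho=\rho^\omega$.

In the coordinate $x$, each factor $1+v$ has $\|v\|_\beta\le c_1$. At each point at most $4^dZ_0$ factors differ from one. So $\|\prod_Q\Gamma_Q^{\omega_Q}-1\|_\beta$ is as small as we wish when $c_1$ is small. Moreover $\|\rho^1-1\|_\alpha\le Cc_2$, and $\|1/\rho^1-1\|_\beta\le Cc_2$ because $\beta\le\alpha$. Thus both hypotheses are supported in $\mathcal F$, and all the pairs (4.7) take values in $[L^{-1},L]$.

*Step 3: one cell.* Fix a cell $Q$, together with the indices and the random functions of all other cells. We verify (4.2) for the two values of $\omega_Q$, with

$$\Delta^2=c_2^2/(Nh^d).$$

Given $\mathbf s$, let $y$ be the list of length $|\mathbf s|$ in which $z_i$ is repeated $s_i$ times. The factors from other cells cancel in the ratio $R^1_{\mathbf s}/R^0_{\mathbf s}$. By (4.5),

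$$\log\frac{R^1_{\mathbf s}}{R^0_{\mathbf s}}=\sum_{2\le|A|\le k}T^*_{|A|}(y_A)-\sum_i(s_i-1)\psi_Q(z_i)+O\big(C^{|\mathbf s|}c_2N^{-1/2}\big). \tag{4.8}$$

Since $R^\omega_{\mathbf s}\le C^{|\mathbf s|}$ and $N\ell_0^d\le1$, it suffices to show that $p^{|\mathbf s|}$ times the squared $L^2(Q_0^m)$ norm of (4.8) is at most $C^{|\mathbf s|}\Delta^2$. The remainder term satisfies this bound because $h\le1$.

The sets $A$ that contain only copies of $z_i$ contribute

$$\sum_{l=2}^k(-1)^l\binom{s_i}{l}\psi_Q(z_i).$$

If $s_i\le k$, this equals $(s_i-1)\psi_Q(z_i)$, and the cancellation in (4.8) is exact. If $s_i>k$, a term $O(2^{s_i}\epsilon)$ is left. In that case $k<J$, and (4.6) gives $p^{|\mathbf s|}\epsilon^2\le p^{k+1}\epsilon^2\le\Delta^2$.

Every other set $A$ involves at least two variables. If $|A|=l$, then Lemma 4.2(iii) and (4.6) give

$$p^{|\mathbf s|}\int_{Q_0^m}T_l^*(y_A)^2\le C^{|\mathbf s|}\,p^l\epsilon^2\tau_l\le C^{|\mathbf s|}\Delta^2.$$

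There are at most $2^{|\mathbf s|}$ such sets, so (4.2) holds. By Lemma 4.1, the two laws of the data in $Q$ are at Hellinger distance at most $C\Delta$.

*Step 4: all cells.* Divide the cells into $4^d$ classes according to $\mathbf j$ modulo 4. Cells in one class are disjoint. Pass from hypothesis 0 to hypothesis 1 by switching one class at a time.

At each switch, condition on the random functions of the other classes. The data in the cells of the switched class, and the data outside them, are then independent. The law of the latter does not change. Now $H^2$ is subadditive over products and jointly convex. Hence each switch has $H^2\le CNh^d\Delta^2=Cc_2^2$.

By the triangle inequality, the two hypotheses are at distance at most $Cc_2$, which is below $1/2$ for small $c_2$. Their values of $f(x_0)$ differ by $\epsilon$. Le Cam's two-point inequality gives the pointwise lower bound $c\epsilon^2$.

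For the integrated risk take $h_0=1$, and carry out the construction independently in $\lfloor1/h\rfloor^d$ disjoint cubes of side $h$, with a binary index for each cube. For small $c_1,c_2$ all the resulting pairs lie in $\mathcal F$, and $\int\rho=1$. Changing one index moves the law of the data by at most $1/2$ in Hellinger distance. It changes $f$ on that cube by $\epsilon^2h^d\int\phi^2$ in squared $L^2$ norm. Assouad's lemma (Tsybakov [13], Chapter 2) gives the lower bound $c\epsilon^2$. □

**Remark 4.1.** With $k=1$, and $r$ replaced by $A_2$, the construction needs no random factors and reduces to $w=1/\rho$. Both $\rho$ and $w$ are then close to 1 in $\|\cdot\|_\alpha$. So the lower bound $cA_2^2$ holds whenever $\beta\le\alpha$, also for $\beta>1$. If $N\ge1$ and $n_2<1$, the same construction with $r=1$ shows that the minimax risk is bounded away from zero.

## 5. The case of a smoother weight function

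When $w$ is smooth enough, the first two moments suffice.

**Theorem 5.1.** *Assume* (2.2). *Suppose that $\alpha\le\beta$, or that $\beta>1$ and $d\le4$. With $\gamma=\max(\alpha,\beta)$, both minimax risks in* (4.1) *are of exact order*

$$n^{-2\alpha/(2\alpha+d)}+n_2^{-2\gamma/(2\gamma+d)}. \tag{5.1}$$

*If $\beta\le\alpha$, this is also the order of $r^2$.*

*Proof.* Remark 4.1, with $\gamma$ in place of $\alpha$, gives the second term as a lower bound. For the first term take $w=1$ and the densities $\rho^0,\rho^1$ of Section 4, with $h\asymp n^{-1/(2\alpha+d)}$ and $\epsilon=c_2h^\alpha$. The two Poisson processes satisfy $H^2\le Cn\epsilon^2h^d\le Cc_2^2$, and the same two testing inequalities apply.

Suppose $1<\beta\le\alpha$ and $d\le4$. Then $M=2$, both for $\beta$ and for smoothness 1, so $r=A_2$ in either case. The proof of Theorem 3.1 needs only a constant bound on the Hölder norms. Applied with smoothness 1, it gives the upper bound $CA_2^2$.

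Suppose $\alpha\le\beta$. By (3.3) we may condition on a pilot in $\mathcal E$. With $h\asymp n_2^{-1/(2\beta+d)}$ and $u_0=\tilde w$, iterate

$$u_{i+1}=P_h\Big\{u_i+\frac{\hat\mu_2-u_i\hat\mu_1}{\tilde\rho\,\tilde w}\Big\},$$

truncating to $[L^{-1},L]$ and using a new group at each step. The expression in braces has conditional mean $w+O(\delta|u_i-w|)$. By (2.8), its projection has conditional variance $O\{1/(n_2h^d)\}$. Hence

$$\|u_{i+1}-w\|_*\le C\delta\|u_i-w\|_*+Ch^\beta.$$

After $\lceil1/\theta\rceil$ steps we have an estimator $\hat w$ with $\|\hat w-w\|_*\le Cn_2^{-\beta/(2\beta+d)}$.

The function $\mu_1=\rho w$ has smoothness $\alpha$. So $P_{h'}\hat\mu_1$, with $h'\asymp n^{-1/(2\alpha+d)}$, estimates it with MSE $O(n^{-2\alpha/(2\alpha+d)})$. Truncating $P_{h'}\hat\mu_1/\hat w$ to $[L^{-1},L]$ and normalizing gives an estimator of $f$ with MSE of order (5.1).

Finally, if $\alpha=\beta$ then $U_2(1)\le A_2$, so again $r=A_2$. □

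## 6. An application to the number of sampling occasions

With a known weight, the minimax MSE is of order $n^{-2\alpha/(2\alpha+d)}$. We can now say exactly which designs retain this rate.

**Corollary 6.1.** *Let $p$ be fixed and $n\to\infty$, and suppose that $\beta\le1$ or $d\le4$. The minimax MSE is of order $n^{-2\alpha/(2\alpha+d)}$ if and only if*

$$J\beta\ge\frac{\alpha d}{2\alpha+d}. \tag{6.1}$$

*Otherwise it is of order $n^{-\varkappa}$, where*

$$\varkappa=\frac{2(J+J')\beta}{J'\beta(2+d/\alpha)+d},\qquad J'=2\lfloor J/2\rfloor. \tag{6.2}$$

*For $J=\infty$ the order is $n^{-2\alpha/(2\alpha+d)}$ for all $\alpha,\beta>0$ and all $d$.*

*Proof.* In the cases covered by Theorem 5.1, condition (6.1) holds and (5.1) has the stated order.

Assume (2.3). For fixed $p$ and $k\le M$, the order of $V_k(\tau)$ does not depend on $k$, while $U_k(\tau)$ decreases with $k$. So $k=\min(J,M)$ is optimal up to constants. By (2.4), $B_k=O(A_k)$ exactly when $k\beta/d\ge\alpha/(2\alpha+d)$. This gives (6.1), and (6.2) is the exponent of $B_J^2$.

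For the last assertion, apply Theorem 3.1 with $\min(\alpha,\beta,1)$ in place of $\beta$, and use the lower bound with $w=1$ from Section 5. □

For illustration take $d=1$ and $\alpha=2$, as in [10]. The rate $n^{-4/5}$ survives an unknown weight precisely when $J\beta\ge2/5$. For $\beta=1/20$ the exponents of the minimax MSE are:

| $J$ | 2 | 3 | 4 | 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|---|---|
| exponent | 8/25 | 2/5 | 8/15 | 3/5 | 24/35 | 26/35 | 4/5 |

A vanishing sampling fraction limits the usable order in a similar way. In the same example let $J=\infty$ and $p=N^{-u}$. As $u$ decreases from $1/2$ to $0$, the rate (1.5) equals $A_2,B_2,A_3,B_3,\dots,B_7,A_8$ in turn. The optimal order increases by one at $u=3/13,\ 5/34,\ 1/11,\ 3/52,\ 1/31$ and $1/70$.

**Remark 6.1.** The results concern a compact domain on which $\rho$ and $w$ are bounded away from zero, with the same weight on every occasion. The estimator uses $\alpha$, $\beta$, $L$ and the nominal values $N$ and $p$. For $d\ge5$ and $1<\beta<\alpha$, Remark 4.1 and Theorem 3.1 with smoothness 1 give bounds that need not agree, and we do not determine the rate in general for that range.
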